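# Mixing Subset Models under General Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung (2004) showed that least-squares estimators on subsets of the coordinates of a normal mean can be combined so that the squared-error risk exceeds that of each model $m$ by at most $4\log(1/\pi_m)$, where $\pi$ is a prior on the models. We remove the restriction to squared error.

Among continuous, symmetric, monotone coordinatewise losses of polynomial growth, an inequality of this form holds if and only if the loss grows at most quadratically. The loss need not be convex, and absolute error is included. A one-dimensional variational formula gives the best possible constant. For the loss $|t|^p$ with $p>2$, the optimal remainder for $M$ models is $(1+o(1))(2\log M)^{p/2}$.

All the bounds have leading constant one and are free of the dimension, whereas earlier bounds for these losses multiply the oracle risk by a larger constant. We also give versions that hold with high probability, and versions for unequal variances.

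# Chapter 1. Overview

The exact oracle inequalities for model mixing use two properties of squared error. The risk of each model has an unbiased estimate, and the curvature of the loss rewards averaging by enough to pay for the noise in that estimate. Absolute error has neither property. Under that loss, the risk of a model in $d$ dimensions cannot in general be estimated with error of smaller order than $d/\sqrt{\log d}$ (Cai and Low, 2011).

We show that the risk of the better of two subset models can nevertheless be matched to within a constant. Tossing a coin to decide whether to keep a coordinate is an inadmissible rule, and it can be improved by a margin that is *uniform* in the unknown mean. This margin takes the place of curvature, and it also pays for the bias of an approximate risk estimate.

## 1.1 Problem Statement

We observe $X\sim N_d(\theta,I)$. A **loss** is a continuous even function $\ell:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$, vanishes at $0$, is not identically zero, and is bounded by a polynomial. Put
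$$L(\hat\theta,\theta)=\sum_{i\le d}\ell(\hat\theta_i-\theta_i),\qquad v=\mathbb E\,\ell(Z),\quad Z\sim N(0,1).$$

Let $\mathcal M$ be a class of subsets of $\{1,\dots,d\}$, and write $m_i=1_{\{i\in m\}}$. The least-squares estimator of model $m$ and its risk are
$$\hat\theta^m=(m_iX_i)_{i\le d},\qquad r_m=v\,\#m+\sum_{i\notin m}\ell(\theta_i).$$
Let $\pi$ be a positive probability on $\mathcal M$, and let $C_m=\log(1/\pi_m)$. For $\ell(t)=t^2$, Theorem 3.6 of Leung (2004) provides an estimator with
$$\mathbb E\,L(\hat\theta,\theta)\le\min_m\,[r_m+4C_m].\tag{1.1}$$

To describe the constant for a general loss, take a random pair $(T,B)$, independent of $Z$, with finitely many values in $\mathbb R\times\{0,1\}$. Define
$$\Gamma(T,B)=\inf_\delta\mathbb E\,\ell\big(\delta(T+Z)-T\big)-\mathbb E\big[(1-B)\ell(T)+Bv\big],$$
$$c(\ell)=\sup\frac{\Gamma(T,B)}{I(B;T+Z)}.\tag{1.2}$$
Here $I$ is mutual information, and the supremum runs over pairs with $I>0$.

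We prove that $c(\ell)<\infty$ exactly when $\ell(t)=O(t^2)$ at infinity. In that case some estimator satisfies
$$\mathbb E\,L(\hat\theta,\theta)\le\min_m\,[r_m+c(\ell)\,C_m]\quad\text{for all }\theta,\tag{1.3}$$
and no smaller constant works for all $d,\mathcal M,\pi$ (Theorems 3.1 and 3.4). In particular, (1.3) contains (1.1).

For $\ell(t)=|t|^p$ with $p>2$, and any $\epsilon>0$, we construct an estimator with
$$\mathbb E\,L(\hat\theta,\theta)\le\min_m\big[r_m+(1+\epsilon)(2C_m)^{p/2}+K_{p,\epsilon}\,C_m\big].\tag{1.4}$$
This is part of Theorem 2.16, which covers every loss and also bounds deviations.

Finally, define the worst-case price of combining $M$ models by
$$\Delta_\ell(M)=\sup_{d,\ \#\mathcal M\le M}\ \inf_{\hat\theta}\ \sup_\theta\Big[\mathbb E\,L(\hat\theta,\theta)-\min_m r_m\Big].$$
For $\ell(t)=|t|^p$, our results give, as $M\to\infty$,
$$\Delta_\ell(M)\sim\begin{cases}c(\ell)\log M,& 0<p\le2,\\ (2\log M)^{p/2},& p>2.\end{cases}\tag{1.5}$$

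Estimators may be randomized. When $\ell$ is convex, averaging over the randomization preserves every risk bound.

## 1.2 Background

### 1.2.1 Squared-Error Loss

Inequality (1.1) was published by Leung and Barron (2006). Dalalyan and Salmon (2012) extended it to classes of affine estimators and to general covariance. Dai et al. (2014) and Bellec (2018) obtained bounds in deviation, and Peng (2026) studies further aggregation targets. All of these results concern squared error.

### 1.2.2 Other Losses

Goldenshluger (2009) aggregates estimators under $L_p$ loss with a leading constant larger than one.

The closest work is Lacour, Massart and Rivoirard (2025), who select among the same estimators $\hat\theta^m$ under weighted $\ell_p$ loss, $p\ge1$, with sub-Gaussian noise. For unit weights, their Theorem 2.5 bounds the risk by a constant multiple of $\min_m[r_m+\mathrm{pen}(m)]$ plus a residual, where
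$$\mathrm{pen}(m)=3v\,\#m+K_p(\#m)^{(1-p/2)_+}x_m^{p/2}$$
and $x_m$ is a complexity. The exponent $p/2$ and a change of behaviour at $p=2$ already appear there. Their bound exceeds the oracle risk by an amount that grows with the size of the model. For Gaussian noise, (1.3) and (1.4) remove this dependence. We know of no earlier bound for this problem with $p\ne2$ that has leading constant one and a dimension-free remainder.

### 1.2.3 Sources of the Techniques

- Weighting by the derivative of a potential is standard in prediction with experts (Cesa-Bianchi and Lugosi, 2006). Weissman et al. (2007) apply such prediction schemes to estimated losses in order to filter noisy data.
- Lemma 2.2 uses a deconvolution kernel (Stefanski and Carroll, 1990).
- The use of the chain rule to bound risk goes back to Barron (1987).
- The lower bounds use soft covering (Wyner, 1975; Han and Verdú, 1993) and the classical sparse spike prior (Donoho and Johnstone, 1994).

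## 1.3 Outline

Chapter 2 builds a sequential estimator and bounds its risk. Chapter 3 determines the optimal remainders. Chapter 4 discusses the scope of the results. The Appendix proves the minimax lemma used in Chapter 3.

### A Note on the Notation

The standard normal density and upper tail are $\varphi$ and $Q$. Soft thresholding is $\mathrm{st}_\lambda(y)=\mathrm{sign}(y)(|y|-\lambda)_+$. In one-dimensional statements, $Y=t+Z$. The letter $K$ denotes constants that may change from line to line and depend only on $\ell$ and the tuning parameters.

# Chapter 2. Mixture Estimators under General Loss

## 2.1 Estimating One Coordinate

The first lemma supplies the uniform margin. Write
$$D_\nu(t)=\mathbb E\,\ell(\mathrm{st}_\nu(Y)-t)-v.$$

**[2.1] LEMMA (Uniform Gain).** *There exist $\nu,\sigma\in(0,1]$ and $\kappa,t_0>0$ such that, for all $t$,*
$$(1+\sigma)D_\nu(t)-\sigma\big[\ell(|t|\wedge t_0)-v\big]\le-\kappa .$$

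*Proof:* By symmetry take $t\ge0$. The error $\mathrm{st}_\nu(Y)-t$ is the point of $[Z-\nu,Z+\nu]$ nearest to $-t$. Its absolute value exceeds $x>0$ with probability $2Q(x+\nu)$ if $x>t$, and with probability $Q(x+\nu)+Q(x-\nu)$ if $x<t$. Hence
$$D_\nu(t)=-2\int_t^\infty[Q(x)-Q(x+\nu)]\,d\ell(x)+\int_0^t[Q(x+\nu)+Q(x-\nu)-2Q(x)]\,d\ell(x).$$

The second term is at most $c_2\nu^2$, where $c_2=\int_0^\infty\sup_{|u|\le1}|Q''(x+u)|\,d\ell(x)<\infty$. The first term is never positive.

Since $v<\sup\ell$, we can choose $t_0$ with $v<\ell(t_0)<\sup\ell$. For $t\le t_0$ the first term is at most $-c_1\nu$, where $c_1=2\int_{t_0}^\infty\varphi(x+1)\,d\ell(x)>0$.

Take $\sigma=\nu^{3/2}$. The expression in the lemma is then at most
$$-c_1\nu+2c_2\nu^2+v\nu^{3/2}\quad(t\le t_0),\qquad 2c_2\nu^2-[\ell(t_0)-v]\nu^{3/2}\quad(t>t_0).$$
Both bounds are negative for small $\nu$. □

**[2.2] LEMMA (Nearly Unbiased Estimates).** *If $D$ is bounded and uniformly continuous and $\varepsilon>0$, there is a bounded continuous $g$ with $\sup_t|\mathbb E\,g(Y)-D(t)|\le\varepsilon$.*

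*Proof:* Let $\psi$ be a real Schwartz function with integral one and compactly supported Fourier transform. Put $\psi_n(x)=n\psi(nx)$. For large $n$ we have $\|D*\psi_n-D\|_\infty\le\varepsilon$. The transform of $\psi_n$ divided by that of $\varphi$ is smooth with compact support, so $\psi_n=\tilde\psi*\varphi$ for a real Schwartz function $\tilde\psi$. Take $g=D*\tilde\psi$. □

For unbounded losses we also need a substitute for the estimate $0$ that reacts to very large observations.

**[2.3] LEMMA (High Thresholds).** *Let $\zeta=1/4$; if $\ell$ is convex, any $\zeta\in(0,1)$ is allowed. There exist $\gamma\in(0,1]$, $u_0>0$ and thresholding rules $\tau_u$, $u\ge u_0$, with $|\tau_u(y)-y|\le|y|\wedge u$ and the following property. For every $t$, the positive and negative parts of*
$$\Xi_u=\max\{\ell(\tau_u(Y)-t)-\ell(t),\,-1\}$$
*satisfy*
$$\Xi_u^+\le\ell(Z)1_{\{|Z|\ge\zeta u\}},\qquad \mathbb E\,\Xi_u^-\ge\gamma\big[\mathbb P(|Y|\ge u)-\mathbb P(|Z|\ge\zeta u)\big].$$

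*Proof:* Take $t\ge0$.

*General $\ell$.* Let $\tau_u(y)=y1_{\{|y|\ge u/2\}}$. If $\Xi_u>0$, then $|Z|>t$ and $u/2\le|Y|\le2|Z|$. This gives the first claim.

For the second, choose $0<x_0<x_1$ with $\ell(x_0)<\ell(x_1)$, and put
$$u_0=4x_1,\qquad \gamma=\mathbb P(|Z|\le x_0)\,\min\{1,\ell(x_1)-\ell(x_0)\}.$$
If $t\ge3u/4$, then $|Z|\le x_0$ forces $\tau_u(Y)=Y$. Since $t\ge x_1$, we get $\mathbb E\,\Xi_u^-\ge\gamma$. If $t<3u/4$, then $|Y|\ge u$ forces $|Z|\ge u/4$, so the claimed lower bound is nonpositive.

*Convex $\ell$.* Let $\tau_u=\mathrm{st}_{\zeta u}$. If $\tau_u(Y)\in[0,t]$, then $\Xi_u\le0$. Otherwise $|\tau_u(Y)-t|=|Z|-\zeta u>0$. This gives the first claim.

On the event $\{|Y|\ge u,\ |Z|<\zeta u\}$ we have $Y\ge u$ and $(1-\zeta)u\le\tau_u(Y)\le t$. By convexity,
$$\ell(t)-\ell(t-\tau_u(Y))\ge\ell((1-\zeta)u),$$
which is at least $1$ for large $u$. The second claim follows with $\gamma=1$. □

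## 2.2 Mixing Least-Squares Estimators

### 2.2.1 Risk Estimate for Mixture

Fix $p\ge2$ with $\ell(t)=O(|t|^p)$ at infinity, and fix $\zeta$ as in Lemma 2.3. Choose $a,b,\alpha>0$ with
$$a>\limsup_{t\to\infty}\ell(t)/t^p,\qquad b\,a^{2/p}<\alpha<\zeta^2/2.\tag{2.4}$$
There is a constant $K_0$ such that
$$\ell(x+y)\le K_0(1+x^p)+ay^p\qquad(x,y\ge0).\tag{2.5}$$

Let $\varepsilon=\kappa/8$. Choose $u_1\ge u_0\vee t_0$ so large that

- $e^{-\alpha u_1^2}\le1/4$;
- $ax^p\le\gamma e^{\alpha x^2}/16$ for all $x\ge u_1$;
- $\mathbb E\big[(1+\ell(Z))e^{\alpha Z^2/\zeta^2};\,|Z|\ge\zeta u_1\big]\le\varepsilon$.

Put
$$N=au_1^p+K_0(1+\mathbb E|Z|^p),\qquad \bar\ell=\ell\wedge N,\qquad D=\bar\ell-v.$$
Then $N\ge\ell(t_0)$, and $D$ is bounded and uniformly continuous. By Lemmas 2.1 and 2.2 there is a bounded $g$ such that, for all $t$,
$$(1+\sigma)D_\nu(t)-\sigma D(t)\le-\kappa,\qquad|\mathbb E\,g(Y)-D(t)|\le\varepsilon.\tag{2.6}$$

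In the next definition, $q$ represents the total weight of the models that keep the coordinate.

**[2.7] DEFINITION.** For $q\in(0,1)$, put $w=q(1-q)$ and $z=1-q-\sigma w$. Let $U$ be a random level with
$$\mathbb P(U\le x)=\min\{1,qe^{\alpha x^2}\}\,1_{\{x\ge u_1\}}.$$
Thus $u_1\le U\le\lambda:=u_1\vee\sqrt{\alpha^{-1}\log(1/q)}$. Define the randomized rule
$$\delta_q(y)=\begin{cases}y&\text{with probability }q^2,\\ \mathrm{st}_\nu(y)&\text{with probability }(1+\sigma)w,\\ \tau_U(y)&\text{with probability }z.\end{cases}$$
The choice of branch, the level $U$ and the observation are independent.

With $y_*=|y|\wedge\lambda$, let
$$k(y)=e^{\alpha y_*^2}1_{\{y_*>u_1\}},\qquad \chi(y)=ay_*^p\,1_{\{y_*>u_1\}}.$$
Our estimates of the excess risk of $\delta_q$ over the rules $0$ and $y$ are, respectively,
$$h_0^q=-q\,[g-4\varepsilon+\gamma k/4]-\kappa w,\qquad h_1^q=(1-q)[g+3\varepsilon]+\chi-\kappa w .$$
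For $q\in\{0,1\}$, set $\delta_q(y)=qy$ and $h_0^q=h_1^q=0$. ◁

The definition and the choice of $u_1$ give
$$qk(y)\le\mathbb P(U\le|y|),\qquad \chi\le\gamma k/16,\qquad k\not\equiv0\ \Rightarrow\ q\le\tfrac14,\ z\ge\tfrac12,\ q\le2w.\tag{2.8}$$
Conditioning on $Z$ shows that, for any function $F\ge0$,
$$\mathbb E[F(Z);|Z|\ge\zeta U]\le q\,\mathbb E\big[F(Z)e^{\alpha Z^2/\zeta^2};|Z|\ge\zeta u_1\big].\tag{2.9}$$
For $F=1+\ell$ the right side is at most $\varepsilon q$.

Second-order terms will be measured by
$$\Psi_b(x)=x^2(1+|x|)^2\exp(b|x|^{2/p}).$$
On any bounded set, $\Psi_b(x)\le K|x|$.

**[2.10] PROPOSITION.** *There exist $b'>0$ and $0<\eta\le\min\{1,b,b'\}$ such that the following hold for every $q\in(0,1)$, with $h_j=h_j^q$.*

*(a) At every point $y$,*
$$(1-q)\big[h_0+3\eta\Psi_b(h_0)\big]+q\big[h_1+3\eta\Psi_b(h_1)\big]\le0 .$$

*(b) For every $t$ and $j\in\{0,1\}$ there is a variable $W_j$, a function of $q,t,Z$ and the randomization, such that $|W_j|\le K(1+|Z|^p)$,*
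$$\ell(\delta_q(Y)-t)-\ell(jY-t)\le h_j(Y)+W_j,\qquad \mathbb E\big[W_j+3\eta\Psi_{b'}(W_j)\big]\le0 .$$

*Proof:* (a) By (2.8) and $\kappa=8\varepsilon$,
$$(1-q)h_0+qh_1=w(7\varepsilon-\kappa-\gamma k/4)+q\chi\le-w(\varepsilon+\gamma k/8).$$
It therefore suffices to show that $(1-q)\Psi_b(h_0)+q\Psi_b(h_1)\le Kw(1+k)$, and then to take $\eta$ small.

We have $|h_0|\le Kq(1+k)\le2K$, so $\Psi_b(h_0)\le Kq(1+k)$.

Where $k(y)=0$, we have $|h_1|\le K(1-q)$, so $\Psi_b(h_1)\le K(1-q)$. Where $k(y)>0$, we have $|h_1|\le K+ay_*^p$. Then (2.4) gives $\Psi_b(h_1)\le Ke^{\alpha y_*^2}=Kk$, and $q\le2w$ by (2.8). This proves (a).

(b) Let $I_1,I_2,I_3$ indicate the three branches of $\delta_q$, and let $\Xi=\Xi_U$. Lemma 2.3, (2.8) and (2.9) give
$$\mathbb E\,\Xi^+\le\varepsilon q,\qquad \gamma q\,\mathbb E\,k(Y)\le\gamma\,\mathbb P(|Y|\ge U)\le\mathbb E\,\Xi^-+\varepsilon q.\tag{2.11}$$
Since $z\ge1/2$ unless $k\equiv0$, it follows that
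$$\tfrac14\gamma q\,\mathbb E\,k(Y)\le\tfrac12z\,\mathbb E\,\Xi^-+\tfrac14\varepsilon q.\tag{2.12}$$

*Construction of $W_1$.* Put
$$G=\begin{cases}\ell(t)+\Xi^+&\text{if }\ell(t)\le N,\\ K_0(1+|Z|^p)+au_1^p&\text{if }\ell(t)>N.\end{cases}$$
In both cases $\mathbb E\,G\le\bar\ell(t)+\varepsilon q$ and $\ell(\tau_U(Y)-t)\le G+\chi(Y)$. In the second case, the last inequality follows from $|\tau_U(Y)-t|\le|Z|+Y_*$ and (2.5).

The required pointwise inequality thus holds with
$$W_1=I_2\big[\ell(\mathrm{st}_\nu(Y)-t)-\ell(Z)\big]+I_3\big[G-\ell(Z)\big]-(1-q)[g(Y)+3\varepsilon]+\kappa w .$$
Using (2.6) and $z=1-q-\sigma w$, we obtain
$$\begin{aligned}\mathbb E\,W_1&\le(1+\sigma)wD_\nu+z(D+\varepsilon q)-(1-q)(D+2\varepsilon)+\kappa w\\&\le z\varepsilon q-2\varepsilon(1-q)\ \le\ -\varepsilon(1-q).\end{aligned}$$

*Construction of $W_0$.* Since $\bar\ell\le\ell$, the pointwise inequality holds with
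$$W_0=I_1\big[\ell(Z)-\bar\ell(t)\big]+I_2\big[\ell(\mathrm{st}_\nu(Y)-t)-\bar\ell(t)\big]+I_3\,\Xi-h_0(Y).$$
The first two terms together have mean
$$-q^2D+(1+\sigma)w(D_\nu-D)=-qD+w\big[(1+\sigma)D_\nu-\sigma D\big]\le-qD-\kappa w .$$
By (2.6), (2.11) and (2.12),
$$\mathbb E\,W_0\le-3\varepsilon q+z\,\mathbb E\,\Xi^+-z\,\mathbb E\,\Xi^-+\tfrac14\gamma q\,\mathbb E\,k(Y)\le-\varepsilon q-\tfrac12z\,\mathbb E\,\Xi^- .$$

*Second-order terms.* With $A=K(1+|Z|^p)$, we have uniformly in $q$ and $t$
$$|W_1|\le(1-I_1)A+K(1-q),$$
$$|W_0|\le(1-I_3)A+A1_{\{|Z|\ge\zeta U\}}+\big[I_3\Xi^-+|h_0(Y)|\big].$$
Here $\mathbb P(I_1=0)\le2(1-q)$ and $\mathbb P(I_3=0)\le2q$. The last bracket is bounded, and by (2.12) its mean is at most $K(q+z\,\mathbb E\,\Xi^-)$.

Since $\alpha/\zeta^2<1/2$, we can choose $b'>0$ with $\mathbb E[\Psi_{b'}(3A)e^{\alpha Z^2/\zeta^2}]<\infty$. For nonnegative $x_i$ we have $\Psi_{b'}(x_1+x_2+x_3)\le\sum_i\Psi_{b'}(3x_i)$. Together with (2.9), this yields
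$$\mathbb E\,\Psi_{b'}(W_1)\le K(1-q),\qquad \mathbb E\,\Psi_{b'}(W_0)\le K(q+z\,\mathbb E\,\Xi^-).$$
Comparing with the bounds on $\mathbb E\,W_1$ and $\mathbb E\,W_0$ proves (b) for all small $\eta$. □

### 2.2.2 An Upper-bound for the Accumulated Risk Estimates

For $x\ge0$, let $f_+(x)=\min\{\eta x,\,bx^{2/p}\}$ and $f_-(x)=2\log(1+\eta x)$. Put $f(s)=f_+(s)$ for $s\ge0$ and $f(s)=-f_-(-s)$ for $s<0$. Define the potential
$$\Phi_b(s)=\eta\int_{-\infty}^se^{f(x)}\,dx .$$
It is positive and increasing, with $\Phi_b(0)=1$.

**[2.13] LEMMA.** *(a) For all real $s$ and $h$,*
$$\Phi_b(s+h)\le\Phi_b(s)+\Phi_b'(s)\,[h+3\eta\Psi_b(h)].$$

*(b) Suppose $\Phi_b(s)\le e^x$ with $x\ge0$. If $p=2$, then $s\le x/\eta$. If $p>2$ and $0<b_1<b$, then $s\le Kx+(x/b_1)^{p/2}$, where $K$ also depends on $b_1$.*

*The same statements hold with $b'$ in place of $b$.*

*Proof:* (a) The functions $f_\pm$ are increasing, concave and zero at zero, hence subadditive. Therefore
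$$|f(s+u)-f(s)|\le\omega:=f_+(|h|)+f_-(|h|)\qquad\text{for }|u|\le|h|.$$
It follows that
$$\Phi_b(s+h)-\Phi_b(s)-h\Phi_b'(s)\le\Phi_b'(s)\,|h|\,\omega e^{\omega}.$$
Now use $\omega\le3\eta|h|$ and $e^\omega\le(1+|h|)^2\exp(b|h|^{2/p})$.

(b) We may assume $s\ge0$. If $p=2$, then $\Phi_b(s)=e^{\eta s}$. If $p>2$, then $s^{-2/p}\log\Phi_b(s)\to b$, so $\log\Phi_b(s)\ge b_1s^{2/p}$ beyond some $s_0$. On $[0,s_0]$ we have $\log\Phi_b(s)\ge\log(1+\eta s)\ge s/K$. □

**[2.14] DEFINITION (Sequential Mixture).** Start with $S_m^0=0$ for every $m$. For $i=1,\dots,d$, using fresh randomization at each step, set
$$\hat\rho_m^{\,i}=\frac{\pi_m\exp f(S_m^{i-1})}{\sum_{m'}\pi_{m'}\exp f(S_{m'}^{i-1})},\qquad q_i=\sum_{m\ni i}\hat\rho_m^{\,i},$$
$$\hat\theta_i=\delta_{q_i}(X_i),\qquad S_m^i=S_m^{i-1}+h^{q_i}_{m_i}(X_i).\qquad◁$$

Thus $S_m^i$ estimates how far the mixture has fallen behind model $m$, and the models furthest ahead receive more weight.

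**[2.15] COROLLARY.** *For every $X$ and every $m$, we have $\Phi_b(S_m^d)\le e^{C_m}$.*

*Proof:* By Lemma 2.13(a) and Proposition 2.10(a), the sum $\sum_m\pi_m\Phi_b(S_m^i)$ does not increase with $i$. It starts at $1$ and has positive terms. □

### 2.2.3 Risk Bound

**[2.16] THEOREM (General-Loss Mixture Risk Bound).** *Let $\ell(t)=O(|t|^p)$ at infinity, with $p\ge2$. For all $d,\mathcal M,\pi$ and $\theta$, the sequential mixture has the following properties.*

*(a)*
$$\mathbb E\,L(\hat\theta,\theta)\le\min_m\big[r_m+K(C_m+C_m^{p/2})\big].$$

*(b) For each $x>0$, with probability at least $1-e^{-x}$,*
$$L(\hat\theta,\theta)\le\min_m\Big[L(\hat\theta^m,\theta)+K\big\{C_m+x+(C_m+x)^{p/2}\big\}\Big].$$

*(c) Suppose $\ell$ is convex, $p>2$ and $a_1>\limsup_{t\to\infty}\ell(t)/t^p$. The tuning parameters can be chosen, depending only on $\ell,p,a_1$, so that*
$$\mathbb E\,L(\hat\theta,\theta)\le\min_m\big[r_m+a_1(2C_m)^{p/2}+KC_m\big].$$

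*Proof:* The weight $q_i$ depends only on $X_1,\dots,X_{i-1}$. Apply Proposition 2.10(b) at step $i$, conditionally on the past, with $t=\theta_i$ and $q=q_i$. Call the resulting variables $W_{i,j}$. If $q_i\in\{0,1\}$, the mixture agrees with every model at coordinate $i$, and we set $W_{i,j}=0$.

Summing over $i$ gives
$$L(\hat\theta,\theta)-L(\hat\theta^m,\theta)\le S_m^d+V_m,\qquad V_m=\sum_iW_{i,m_i},\qquad\mathbb E\,V_m\le0 .$$
Corollary 2.15 and Lemma 2.13(b) bound $S_m^d$ deterministically. This proves (a).

For (c), choose $\zeta$ near $1$, $a$ near the limit superior, and $b_1<b$ both near $\zeta^2a^{-2/p}/2$. Then $b_1^{-p/2}\le a_12^{p/2}$, and the same bound on $S_m^d$ gives the claim.

For (b), Lemma 2.13(a) and Proposition 2.10(b) show that $\Phi_{b'}(\sum_{i\le n}W_{i,m_i})$ is a positive supermartingale in $n$, starting at $1$. By Markov's inequality, $\sum_m\pi_m\Phi_{b'}(V_m)\le e^x$ with probability at least $1-e^{-x}$. On this event $\Phi_{b'}(V_m)\le e^{C_m+x}$ for all $m$, and Lemma 2.13(b) bounds each $V_m$. □

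**[2.17] EXAMPLE (Leading-Term Models, Absolute Error).** Take the models $\{1,\dots,m\}$, $0\le m\le d$, with $\pi_m\propto1/[(m+1)(m+2)]$. Part (a) with $p=2$ gives an absolute constant $K$ such that
$$\mathbb E\sum_i|\hat\theta_i-\theta_i|\le\min_m\Big[m\,\mathbb E|Z|+\sum_{i>m}|\theta_i|+K\log(m+2)\Big].\qquad\|$$

# Chapter 3. The Optimal Price of Model Complexity

## 3.1 Risk Bound with the Best Constant

If $I(B;T+Z)=0$, then $T$ and $B$ are independent, because the characteristic function of $Z$ never vanishes. The better of the rules $\delta(y)=0$ and $\delta(y)=y$ then shows that $\Gamma\le0$. Hence, when $c(\ell)<\infty$, the inequality $\Gamma\le c(\ell)I$ holds for every pair.

We prove (1.3) in a stronger, weighted form. Regard $\pi$ as a law on binary strings and put
$$C_{m,i}=-\log\pi(m_i\mid m_1,\dots,m_{i-1}),$$
so that $\sum_iC_{m,i}=C_m$.

**[3.1] THEOREM.** *Suppose $c(\ell)<\infty$, and let $\beta_1\ge\dots\ge\beta_d>0$. There is an estimator such that, for all $\theta$,*
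$$\sum_i\beta_i\,\mathbb E\,\ell(\hat\theta_i-\theta_i)\le\min_m\sum_i\beta_i\Big[\mathbb E\,\ell(\hat\theta_i^m-\theta_i)+c(\ell)\,C_{m,i}\Big].$$
*With all $\beta_i=1$, this is (1.3).*

*Proof:* Denote the right side by $F(\theta)$. By Lemma A.1, it suffices to show that the Bayes risk under any finitely supported prior is at most $\mathbb E\,F(\theta)$.

Draw $\theta$ from such a prior, and let $J=J(\theta)$ be a model attaining the minimum. Given $X_{<i}$, the pair $(\theta_i,J_i)$ has finite support and is independent of $X_i-\theta_i$. Apply $\Gamma\le c(\ell)I$ to this conditional law and average over $X_{<i}$:
$$\inf_\delta\mathbb E\,\ell\big(\delta(X_{\le i})-\theta_i\big)\le\mathbb E\big[(1-J_i)\ell(\theta_i)+J_iv\big]+c(\ell)\,I(J_i;X_i\mid X_{<i}).$$
A measurable nearly optimal rule exists here, since the posterior loss is continuous in the action and can be nearly minimized over the rationals.

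For each $n\le d$, the chain rule and the nonnegativity of Kullback–Leibler divergence give
$$\sum_{i\le n}I(J_i;X_i\mid X_{<i})\le I(J_{\le n};X_{\le n})\le H(J_{\le n})\le\mathbb E\sum_{i\le n}C_{J,i},$$
where $H$ is entropy. Multiply by $\beta_n-\beta_{n+1}\ge0$, with $\beta_{d+1}=0$, and sum over $n$. This yields
$$\sum_i\beta_i\,I(J_i;X_i\mid X_{<i})\le\mathbb E\sum_i\beta_iC_{J,i}.$$
Adding the coordinatewise bounds with weights $\beta_i$ completes the proof. □

The weights give a gain even under squared error.

**[3.2] EXAMPLE (Unequal Variances).** Let the $X_i\sim N(\theta_i,s_i^2)$ be independent, with $0<s_1\le\dots\le s_d$, as in an inverse problem. Use the loss $\sum_i|\hat\theta_i-\theta_i|^p$ with $0<p\le2$, and the leading-term models. Rescale the coordinates to unit variance and apply Theorem 3.1 in the order $d,d-1,\dots,1$, with weights $s_i^p$.

Choose the prior so that, given $m\le i$, the odds of $m=i$ are $o_i=i^{-2}(s_1/s_i)^p$. Then

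- $C_{m,i}=\log(1+o_i)\le o_i$ for $i>m$;
- $C_{m,m}=\log(1+1/o_m)$;
- $C_{m,i}=0$ for $i<m$.

The risk therefore exceeds that of each model $m\ge1$ by at most
$$c(|\cdot|^p)\Big[s_m^p\log\big(1+m^2s_m^p/s_1^p\big)+2s_1^p\Big].$$
For $p=2$ the constant is at most $4$, by (1.1) and Theorem 3.4 below. The remainder in Theorem 1(ii) of Dalalyan and Salmon (2012) is $4s_d^2C_m$, which involves the largest variance in the problem. The bound above involves only the variances within model $m$. ‖

## 3.2 Lower Bounds

**[3.3] PROPOSITION.** *For every loss, $\displaystyle\liminf_{M\to\infty}\Delta_\ell(M)/\log M\ge c(\ell)$.*

*Proof:* Fix a pair $(T,B)$ with $\Gamma>0$, and write $Y=T+Z$. Choose $I(B;Y)<R'<R$ and let $d=\lfloor(\log M)/R\rfloor$.

Draw $M$ models $m^1,\dots,m^M$ whose entries are independent copies of $B$. Given these models, pick $J$ uniformly from $\{1,\dots,M\}$. Then draw the $\theta_i$ independently from the law of $T$ given $B=m^J_i$. Averaged over all of this randomness, $r_{m^J}(\theta)$ has mean $d\,\mathbb E[(1-B)\ell(T)+Bv]$.

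Fix $i$. Let $P_m$ be the law of $(\theta_i,X)$ when $m^J=m$, and let $\bar P=\mathbb E\,P_{m^1}$. Under $\bar P$, the pair $(\theta_i,X_i)$ has the law of $(T,Y)$ and is independent of the other observations. The likelihood ratio is
$$\Lambda_m=\frac{dP_m}{d\bar P}=\frac{\mathbb P(B=m_i\mid T=\theta_i)}{\mathbb P(B=m_i)}\prod_{n\ne i}\frac{\mathbb P(B=m_n\mid Y=X_n)}{\mathbb P(B=m_n)}.$$

Suppose $m^1$ is random and the data come from $P_{m^1}$. Then $\log\Lambda_{m^1}$ is a bounded term plus a sum of $d-1$ independent, identically distributed terms of mean $I(B;Y)$. The probability $\epsilon_d$ that $\Lambda_{m^1}>e^{dR'}$ therefore tends to zero, and it does not depend on $i$.

At each data point, the $\Lambda_{m^j}$ are independent with mean one. Split each according to whether it exceeds $e^{dR'}$. Bound the lower part through its variance and the upper part through its mean. This gives
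$$\mathbb E\,\Big\|\frac1M\sum_jP_{m^j}-\bar P\Big\|_1\le\sqrt{e^{dR'}/M}+2\epsilon_d\longrightarrow0 .$$

Suppose $|T|\le t_1$. Clipping an estimate to $[-t_1,t_1]$ does not increase its loss, and makes that loss at most $\ell(2t_1)$. Given the models, the Bayes risk for $\theta_i$ is thus at least
$$\inf_\delta\mathbb E\,\ell(\delta(Y)-T)-\ell(2t_1)\Big\|\frac1M\sum_jP_{m^j}-\bar P\Big\|_1 .$$

Sum over $i$, subtract the prior mean of $r_{m^J}$, and average over the models. We obtain $\Delta_\ell(M)\ge d\,(\Gamma-o(1))$. Now let $R\downarrow I(B;Y)$ and take the supremum over pairs. □

**[3.4] THEOREM (Optimal Remainders).**

*(a) For every loss, $c(\ell)>0$. Moreover, $c(\ell)<\infty$ if and only if $\ell(t)=O(t^2)$ at infinity.*

*(b) As $M\to\infty$, $\Delta_\ell(M)/\log M\to c(\ell)$. For finite $c\ge0$, the risk bound $\min_m[r_m+c\,C_m]$ is attainable for all $d,\mathcal M,\pi$ if and only if $c\ge c(\ell)$.*

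*(c) If $\ell(t)=|t|^p$ with $p>2$, then $\Delta_\ell(M)\sim(2\log M)^{p/2}$.*

*Proof:* (a) If $\ell(t)=O(t^2)$, Theorem 2.16(a) gives $\Delta_\ell(M)\le K\log M$. Hence $c(\ell)<\infty$ by Proposition 3.3.

For the other claims, take $t>0$ with $\ell(t)>v$. Let $\mathbb P(B=1)=\epsilon$ and $T=2tB$. Every action is at distance at least $t$ from one of the points $0$ and $2t$. As $\epsilon\to0$, therefore,
$$\Gamma\ge\ell(t)\int\min\{(1-\epsilon)\varphi(y),\,\epsilon\varphi(y-2t)\}\,dy-\epsilon v=\epsilon\,[\ell(t)-v-o(1)].$$
The information $I(B;T+Z)$ is at most the mean divergence of $N(T,1)$ from $N(0,1)$, which is $2\epsilon t^2$. So
$$c(\ell)\ge\frac{\ell(t)-v}{2t^2}.$$
This shows that $c(\ell)>0$, and that $c(\ell)<\infty$ forces $\ell(t)=O(t^2)$.

(b) Combine Theorem 3.1 with Proposition 3.3, using uniform priors to bound $\Delta_\ell(M)$.

(c) The upper bound is Theorem 2.16(c).

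For the lower bound, take $d=M$ and the $M$ singleton models. Fix $\epsilon\in(0,1)$ and put $t=(1-\epsilon)\sqrt{2\log M}$. Let $\theta$ equal $t$ at a uniformly chosen coordinate $J$ and zero elsewhere. Then $\min_mr_m\le v$.

Let $\rho_j=\mathbb P(J=j\mid X)$. Since $\max_{j\ne J}X_j/\sqrt{2\log M}\to1$ in probability,
$$\rho_J\le\exp\Big[t\big(X_J-\max_{j\ne J}X_j\big)\Big]\longrightarrow0\quad\text{in probability.}$$

Suppose $\rho_j\le\epsilon^p/2$. Treating $|x|\le\epsilon t$ and $|x|>\epsilon t$ separately, we find that
$$\rho_j|x-t|^p+(1-\rho_j)|x|^p\ge\rho_j(1-\epsilon)^pt^p\quad\text{for all }x.$$
Summing over $j$ and taking expectations, the Bayes risk is at least
$$(1-\epsilon)^pt^p\,\mathbb P(\rho_J\le\epsilon^p/2).$$
Let $M\to\infty$ and then $\epsilon\to0$. □

# Chapter 4. Discussion

## 4.1 The Role of Subset Models

Under squared error, Leung and Barron (2006) allow least squares on arbitrary subspaces. Under absolute error this extension is false, even for two models.

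In $\mathbb R^{d+1}$, take the two lines spanned by
$$\theta^\pm=\big(\sqrt d,\ \pm d^{-1/2},\dots,\pm d^{-1/2}\big).$$
At $\theta^\pm$, least squares on the correct line has risk $\mathbb E|Z|\,\|\theta^\pm\|_1/\|\theta^\pm\|_2\le2$. The two points are at Euclidean distance $2$ and at $\ell_1$ distance $2\sqrt d$. By the two-point bound, every estimator has risk at least $2Q(1)\sqrt d$ at one of them. The subset structure therefore cannot simply be dropped.

## 4.2 Concluding Remarks

Three limitations should be noted.

1. The estimator attaining $c(\ell)$ comes from a minimax argument. The sequential mixture is explicit, but its constant $K$ has not been optimized and may be large.
2. Each coordinate of the sequential mixture lies between $0$ and $X_i$, but the estimator is not in general a convex combination of the $\hat\theta^m$.
3. Formula (1.2) characterizes $c(\ell)$ without evaluating it in closed form.

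It would be useful to compute $c(\ell)$ for absolute error, and to find a simple rule that comes close to it. We have not treated the James–Stein mixtures of Leung (2004) under general loss.

# Appendix A. A Minimax Lemma

This is a version of the classical minimax theorem of decision theory.

**[A.1] LEMMA.** *Consider the loss $\sum_i\beta_i\ell(\hat\theta_i-\theta_i)$ with $\beta_i>0$, and let $F:\mathbb R^d\to\mathbb R$. Suppose that the Bayes risk under every finitely supported prior $\mu$ is at most $\int F\,d\mu$. Then some randomized estimator has risk at most $F(\theta)$ for all $\theta$.*

*Proof:* Enlarge the action space to $\mathbb A=[-\infty,\infty]^d$, with $\ell(\pm\infty)=\sup\ell$.

We use the following compactness theorem (Le Cam, 1955). The Markov kernels $\delta$ from $\mathbb R^d$ to the compact metric space $\mathbb A$, taken modulo Lebesgue null sets, form a compact set for the topology generated by the functionals
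$$\delta\mapsto\iint\psi(y)\,\delta(dy\mid x)\,u(x)\,dx,\qquad\psi\in C(\mathbb A),\ u\in L^1(\mathbb R^d).$$

Truncating $\ell$ expresses the risk at $\theta$ as an increasing limit of such functionals, so the risk is lower semicontinuous. By the finite intersection property, it suffices to find, for any finite set $\Theta_0$ and any $\epsilon>0$, an estimator with risk at most $F+\epsilon$ on $\Theta_0$.

Restrict attention to estimators with values in a bounded cube containing $\Theta_0$. Clipping to this cube increases no loss on $\Theta_0$. The risk vectors of these estimators form a convex subset of $\mathbb R^{\Theta_0}$. If this set missed the open orthant $\{x:x_\theta<F(\theta)+\epsilon\ \text{for all }\theta\in\Theta_0\}$, a separating hyperplane would give a prior $\mu$ on $\Theta_0$ with Bayes risk at least $\int F\,d\mu+\epsilon$. This contradicts the hypothesis.

Finally, replace any infinite coordinate of the resulting action by $0$. This does not increase the loss. □
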